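# How Much Evaluation Data Does Off-Policy Evaluation from Dependent Samples Need? Exact Bounds for Standardized Martingales

Claude

*Autonomous unpublished manuscript*

## Abstract

We study confidence intervals for *off-policy evaluation* (OPE) when the behavior policy of a bandit algorithm need not converge. Kato (2020) standardizes each score by a variance estimate, computed by evaluating that round's policy at $N$ unlabeled covariates, and lets $N\to\infty$. We bound what any procedure can achieve with finite $N$. The efficiency bound is the harmonic mean of the *posterior expectation* of a round's variance given its $N$ policy evaluations. One estimator attains this bound when the evaluation covariates are rotated across rounds. It is asymptotically normal under all adaptive policies with overlap, for every $N\ge0$. We then obtain the minimax ratio of squared length to that of Kato's interval. If conditional variances range over a factor $\kappa\ge2$, this ratio is $1+\Theta(\kappa/N)$, and for fixed $\kappa$ it equals $1+(\kappa-1)^2/(16\kappa N)+O(N^{-3/2})$.

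## 1 Introduction

A bandit algorithm updates its policy from past observations. The variance of a doubly robust score then changes from round to round, and the average score may have a non-normal limit. A common remedy is to divide each score by an estimate of its conditional standard deviation $\sigma_t$ (Luedtke and van der Laan, 2016; Hadad et al., 2021).

With covariates, $\sigma_t$ depends on the whole policy of round $t$, while the log records that policy at one point. The FA3IPW estimator of Kato (2020) fills this gap with *evaluation data*: $N$ independent covariates at which every past policy is evaluated. Its guarantee requires $N\to\infty$. It is natural to ask how far this requirement can be reduced, by any method.

We show that validity requires no evaluation data, but that keeping the length of the FA3IPW interval does. Staying within a constant factor of that length requires $N$ of the order of the inverse exploration probability. No finite $N$ matches it on all instances.

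**Contributions and Organization of this Paper:** Section 3 proves a lower bound for all asymptotically valid intervals, at each finite $N$ (Theorem 1). Section 4 gives an estimator that is normal without consistent variance estimates and attains the bound (Theorems 2 and 3). Section 5 derives the minimax loss relative to FA3IPW, its order in $N$ and the overlap, and its sharp constant (Theorem 4).

**Additional Related Work:** Bibaut et al. (2021) and Leiner et al. (2026) estimate $\sigma_t$ without external data. They evaluate each policy at all earlier observations and impose entropy conditions on the policy class. Zhan et al. (2021) compare inverse standard deviation weights with inverse variance weights. Saco (2026) and Leiner et al. (2026) also study a single studentization by the realized quadratic variation. Such a terminal normalization need not give normality under general adaptive designs (Bibaut and Kallus, 2024, Section 3).

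Efficiency bounds are known for finitely many loggers (Kallus et al., 2021), for directionally stable designs (Shen et al., 2026), and in terms of the average propensity (Li and Simchi-Levi, 2026). These bounds do not involve the amount of evaluation data, and we know of no earlier lower bound that does.

Several of our tools are borrowed. Hiding a rough propensity and a rough regression function in a large covariate space is due to Robins and Ritov (1997). The posterior-mean weight is an empirical Bayes idea (Robbins, 1956), and weighting with few replicates is a classical regression problem (Carroll and Cline, 1988). We use online gradient ascent (Zinkevich, 2003) and the moving average of squares familiar from volatility forecasting. Our telescoping argument resembles that of Gibbs and Candès (2021).

## 2 Problem Setting

### 2.1 Data Generating Process

In round $t=1,\dots,T$, an algorithm chooses a policy from the history $\Omega_{t-1}$, which contains the earlier observations and a private seed. A covariate $X_t$ is drawn from a fixed law, independently of $\Omega_{t-1}$. The action $A_t$ is drawn from the policy, and the reward $Y_t$ from a fixed conditional law given $(X_t,A_t)$.

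As in Kato (2020), the evaluation policy is deterministic, and we write it as $a^{\rm e}(x)$. Let $p_t(x)$ be the probability that the policy of round $t$ chooses $a^{\rm e}(x)$, and let $D_t=\mathbb 1[A_t=a^{\rm e}(X_t)]$. Let $f(x)$ and $v(x)$ be the conditional mean and variance of the reward of $a^{\rm e}(x)$. The target is $\theta=\mathbb E f(X)$, where $X$ denotes an independent covariate.

**Assumption 1.** For known constants $C>1$ and $v_0\in(0,1)$, we have $|Y_t|\le1$, $p_t\ge1/C$ and $v\ge v_0$. Estimators $\hat f_{t-1}\in[-1,1]$ and $\hat v_{t-1}\in[v_0,1]$ are computed from the first $t-1$ observations.

An *instance* specifies the laws, the algorithm and these estimators. We consider sequences of instances indexed by $T$, all satisfying Assumption 1. A sequence is *regular* if
$$\frac1T\sum_{t=1}^T\mathbb E\Big[|\hat f_{t-1}(X)-f(X)|+|\hat v_{t-1}(X)-v(X)|\Big]\to0.$$

The score
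$$q_t=\hat f_{t-1}(X_t)+\frac{D_t\{Y_t-\hat f_{t-1}(X_t)\}}{p_t(X_t)}$$
is bounded and has conditional mean $\theta$. Define
$$s_t(x)=(f(x)-\theta)^2+\frac{v(x)}{p_t(x)}.$$
The *profile* $F_t$ is the law of $s_t(X)$ given $\Omega_{t-1}$. Its mean $\sigma_t^2$ is the conditional variance of the score when $\hat f_{t-1}=f$.

### 2.2 Off-Policy Evaluation with Evaluation Data

Let $X'_1,X'_2,\dots$ be i.i.d. covariates independent of the historical data. A *design* assigns to each round a list $Q_t$ of $N$ distinct indices, fixed in advance.

- The *shared* design $Q_t=(1,\dots,N)$ is the one used by Kato (2020). His sample splitting, with $N$ held-out rounds, also has this form.
- A design is *rotating* if any $\ell$ consecutive lists are disjoint, for some $\ell=\ell_T\to\infty$. The growth may be arbitrarily slow. For $N=0$, every design is rotating.

A *procedure* observes the log $(X_t,A_t,Y_t,p_t(X_t))_{t\le T}$, the evaluation covariates, and $p_t(X'_i)$ for $i\in Q_t$. It may use $\hat f$, $\hat v$ and randomization. It returns an interval $\mathcal C_T$, whose length we write as $2z_*L_T/\sqrt T$, where $z_*$ is the $1-\alpha/2$ normal quantile. It is *honest* if $\liminf_T\mathbb P(\theta\in\mathcal C_T)\ge1-\alpha$ along every sequence of instances.

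With consistent variance estimates, the FA3IPW interval (Kato, 2020, Theorem 4) has $L_T$ asymptotically equal to
$$L_T^*=\Big(\frac1T\sum_{t=1}^T\frac1{\sigma_t}\Big)^{-1}.$$

**Notations:** Let $\mathcal S=[v_0,C+4]$, which contains all values of $s_t$, and let $\mathcal W=[1/(C+4),1/v_0]$. Let $S_t=(s_t(X'_i))_{i\in Q_t}$, with coordinate mean $\bar S_t$. We write $\operatorname{avg}$ for an arithmetic mean. Limits in $T$ are taken with $N$, $C$ and $v_0$ fixed.

## 3 Lower Bound for OPE with Finite Evaluation Data

Let $G$ be a distribution over profiles. Draw $F\sim G$, let $\sigma^2$ be its mean, and draw $Z=(Z_1,\dots,Z_N)$ i.i.d. from $F$. Define
$$I_N(G)=\mathbb E\left[\frac1{\mathbb E[\sigma^2\mid Z]}\right]=\sup_W\ \mathbb E\big[2W(Z)-W(Z)^2\sigma^2\big].\tag{1}$$
The second equality follows by maximizing conditionally on $Z$. By density in $L^2$, Lipschitz functions $W$ give the same supremum.

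A regular sequence has *type $G$* if its profiles $F_1,\dots,F_T$ are i.i.d. with a law $G_T$ that converges weakly to $G$.

**Theorem 1 (Efficiency Bound).** *Fix $N\ge0$, any design, and any $G$ carried by profiles on $[1,\kappa]$, where $\kappa\le C$. For every honest procedure, there is a sequence of type $G$, with $1-o(1)\le s_t(x)\le\kappa+o(1)$ uniformly, such that*
$$\limsup_{T\to\infty}\mathbb E L_T\ge I_N(G)^{-1/2}.$$

The proof is in Appendix B. For averages of scores with weights $W(S_t)$, this bound is just the optimization in (1). A general procedure has more freedom. For example, it can discount an observation with a small logged propensity and compensate in other rounds. We construct a perturbation of $f$ that defeats all such attempts. The construction uses two actions and non-adaptive policies, and it applies even if the covariate law is known.

**Remark 1 (The Two Extremes).** We have $1/I_0(G)=\mathbb E\sigma^2$, the variance of the unweighted score. By martingale convergence and the law of large numbers, $I_N(G)\uparrow\mathbb E\sigma^{-2}$ as $N\to\infty$. This limit corresponds to inverse variance weighting.

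## 4 OPE with a Restandardized Estimator

### 4.1 Strategy and Main Algorithm

We use two separate mechanisms. The first learns a weight $W_t$ that maximizes the objective in (1). The second divides by the root of a moving average of past weighted squares, which fixes the total quadratic variation whatever the first has learned.

Let $\tilde\theta_{t-1}$ be the mean of $q_1,\dots,q_{t-1}$, projected onto $[-1,1]$, with $\tilde\theta_0=0$. Then $\mathbb E|\tilde\theta_{t-1}-\theta|=O(t^{-1/2})$. Let $\hat S_t\in\mathcal S^N$ be $S_t$ with $(f,v,\theta)$ replaced by $(\hat f_{t-1},\hat v_{t-1},\tilde\theta_{t-1})$.

Choose $\ell\to\infty$ with $\ell=o(\sqrt T)$. For a rotating design, choose it so that any $\ell$ consecutive lists are disjoint. Partition $\mathcal S^N$ into $M=o(\ell)$ cubes of vanishing diameter, with $M=1$ if $N=0$. Set
$$\eta=T^{-1/2},\qquad\gamma=\sqrt{M/\ell},\qquad\epsilon=\frac{v_0}{2(C+4)^2}.$$

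**Algorithm 1 (Restandardized AIPW).** Start with $g_1=1$ and any number $u_c\in\mathcal W$ for each cube $c$. For $t=1,\dots,T$:

1. Let $c(t)$ be the cube containing $\hat S_t$. Set $W_t=u_{c(t)}$ and $w_t=W_t/\sqrt{\max(g_t,\epsilon)}$.
2. Set $r_t=(q_t-\tilde\theta_{t-1})^2$.
3. Replace $u_{c(t)}$ by the projection of $W_t+\gamma(1-W_tr_t)$ onto $\mathcal W$.
4. Set $g_{t+1}=(1-\eta)g_t+\eta W_t^2r_t$.

Return $\hat\theta_T\pm z_*L_T/\sqrt T$, where $\hat\theta_T=\sum_tw_tq_t/\sum_tw_t$ and $L_T=1/\operatorname{avg}_tw_t$.

### 4.2 Asymptotic Properties

**Theorem 2 (Asymptotic Normality).** *For every $N\ge0$, every design and every sequence of instances, regular or not,*
$$\sqrt T(\hat\theta_T-\theta)/L_T\xrightarrow{\rm d}\mathcal N(0,1).$$
*In particular, Algorithm 1 is honest.*

*Proof.* Let $\mathcal F_t$ be generated by $\Omega_t$ and all evaluation covariates. The weight $w_t$ is $\mathcal F_{t-1}$-measurable and lies between two positive constants. Also,
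$$\mathbb E[W_t^2r_t\mid\mathcal F_{t-1}]\ge W_t^2\operatorname{Var}(q_t\mid\mathcal F_{t-1})\ge W_t^2v_0\ge2\epsilon.$$
Thus $g_t$ is at least $2\epsilon$ plus a weighted sum of bounded martingale differences, whose squared weights sum to at most $\eta$. By Azuma's inequality, $\mathbb P(\min_{t\le T+1}g_t<\epsilon)\le Te^{-c/\eta}\to0$ for a constant $c>0$.

Off this event, all $g_t$ lie in a fixed compact subinterval of $(0,\infty)$. For a smooth function $\Psi$ on $(0,\infty)$,
$$\Psi(g_{t+1})-\Psi(g_t)=\eta\Psi'(g_t)(W_t^2r_t-g_t)+O(\eta^2).$$
Summing gives
$$\operatorname{avg}_t\Psi'(g_t)(W_t^2r_t-g_t)=O\big(\eta+1/(\eta T)\big)=o(1).\tag{2}$$
Taking $\Psi=\log$ yields $\operatorname{avg}_tw_t^2r_t\xrightarrow{\rm p}1$. Hence $\operatorname{avg}_tw_t^2(q_t-\theta)^2\xrightarrow{\rm p}1$. The statistic equals $T^{-1/2}\sum_tw_t(q_t-\theta)$, so Proposition 1 in Appendix A applies. ∎

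To bound the length, divide time into blocks $b$ of $\ell$ consecutive rounds, ignoring a final incomplete block. For a constant $H$, let
$$\hat I_b=\sup_{W:\ H\text{-Lipschitz}}\ \operatorname{avg}_{t\in b}\big[2W(S_t)-W(S_t)^2\sigma_t^2\big].$$

**Lemma 1.** *For every fixed $H$, every design and every regular sequence,*
$$1/L_T\ge\operatorname{avg}_b\hat I_b^{1/2}-o_{\rm p}(1).$$

The proof is in Appendix C. The quantities $L_T$, $L_T^*$ and $\hat I_b$ lie between positive constants, so such errors are also negligible in expectation.

**Theorem 3 (Attainment).** *For a rotating design, every $G$ and every sequence of type $G$, Algorithm 1 satisfies $\limsup_T\mathbb EL_T^2\le1/I_N(G)$.*

*Proof.* Fix a Lipschitz $W$. Within a block, the pairs $(S_t,\sigma_t^2)$ are i.i.d. with the law of $(Z,\sigma^2)$ under $G_T$. Hence the block average of $2W-W^2\sigma^2$ converges in $L^1$ to its expectation under $G$, uniformly in $b$. Apply Lemma 1 and take the supremum in (1). ∎

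## 5 Efficiency Relative to the FA3IPW Estimator

We now allow arbitrary adaptive policies. A sequence has *spread at most $\kappa$* if, for some constant $a>0$ and all large $T$, we have $a\le s_t(x)\le\kappa a$ for all $t$ and $x$. Every sequence has spread at most $(C+4)/v_0$, so the worst spread is of order $C$.

For a given design, define
$$\mathrm{Loss}_N(\kappa)=\inf\ \sup\ \limsup_{T\to\infty}\mathbb E\big[(L_T/L_T^*)^2\big].$$
The infimum is over honest procedures. The supremum is over regular sequences of spread at most $\kappa$.

For a law $\Pi$ on $[0,1]$, let $\delta\sim\Pi$, $\sigma^2=1+(\kappa-1)\delta$ and $K\mid\delta\sim\mathrm{Binomial}(N,\delta)$. Define
$$\rho_N(\kappa)=\sup_\Pi\frac{(\mathbb E\sigma^{-1})^2}{\mathbb E\big[1/\mathbb E[\sigma^2\mid K]\big]}.\tag{3}$$

**Theorem 4 (Minimax Loss).** *Let $1<\kappa\le C$.*

*(a) For every design, $\mathrm{Loss}_N(\kappa)\ge\rho_N(\kappa)$. Equality holds for rotating designs.*

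*(b) For every design and $N\ge1$,*
$$1+\frac{(\kappa-1)^2}{300\,\kappa N}\le\mathrm{Loss}_N(\kappa)\le1+\frac{\kappa-1}N.$$

*(c) Uniformly over designs, as $N\to\infty$ with $\kappa$ fixed,*
$$\mathrm{Loss}_N(\kappa)=1+\frac{(\kappa-1)^2}{16\,\kappa N}+O(N^{-3/2}).$$

*(d) Without evaluation data,*
$$\mathrm{Loss}_0(\kappa)=\frac{4(\kappa+\sqrt\kappa+1)^3}{27\,\kappa(\sqrt\kappa+1)^2}.$$

*Algorithm 1 achieves all the upper bounds without knowing $\kappa$.*

The proof is in Appendix D. For example, $\mathrm{Loss}_0(100)\approx16.7$. With a 1% exploration floor and no evaluation data, every honest interval is about four times as long as the FA3IPW benchmark on some instance.

**Remark 2 (The Square Root).** Kato (2020, Section 4.5) argues that weights $1/\sigma_t$ minimize the variance. They do not do so instance by instance. For a type $G$ with nonconstant $\sigma$, Theorem 3 gives a strictly shorter interval for large $N$, because $\mathbb E\sigma^{-2}>(\mathbb E\sigma^{-1})^2$.

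The square root does have a minimax explanation. Under the asymptotically least favorable prior in (c), the optimal weight is $2/(\bar\mu+\bar S_t)$, where $\bar\mu=\mathbb E\sigma^2$. To first order this equals $(\bar\mu\bar S_t)^{-1/2}$, a multiple of the plug-in inverse standard deviation.

**Remark 3 (FA3IPW with Fixed $N$).** Without restandardization, coverage can fail. Take $f=0$, $v=1$ and a time-invariant policy. Let its propensity be $1/\kappa$ on a set of probability $(N\kappa)^{-1/2}$, and $1$ elsewhere. With probability at least $1-\sqrt{N/\kappa}$, the shared evaluation data miss this set. The estimated variance then tends to $1$, while the true variance is at least $\sqrt{\kappa/N}$. The limiting coverage therefore tends to zero as $\kappa/N\to\infty$.

## 6 Conclusion

We obtained the exact efficiency bound and minimax loss for rotating evaluation data. For shared evaluation data, we obtained the order of the loss and its sharp large-$N$ constant, but not its exact value at a fixed $N\ge1$.

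The results are asymptotic in $T$ under fixed overlap. The lower bounds do not cover procedures that know a restricted policy class, choose the lists $Q_t$ adaptively, or evaluate policies at the logged covariates of other scored rounds.

## A Preliminaries

**Proposition 1** (a special case of McLeish, 1974, Theorem 2.3). *If $(\zeta_{T,t})$ is a uniformly bounded martingale difference array and $\operatorname{avg}_t\zeta_{T,t}^2\xrightarrow{\rm p}1$, then $T^{-1/2}\sum_t\zeta_{T,t}\xrightarrow{\rm d}\mathcal N(0,1)$.*

The next lemma is a standard consequence of local asymptotic normality and the identity of Pratt (1961).

**Lemma 2.** *Suppose that, under $P_{T,0}$ and for every real $h$,*
$$\log\frac{dP_{T,h}}{dP_{T,0}}=h\Delta_T-\frac{h^2I}2+o_{\rm p}(1),\qquad\Delta_T\xrightarrow{\rm d}\mathcal N(0,I).$$
*If intervals $\mathcal J_T$ satisfy $\liminf_TP_{T,h}(h\in\mathcal J_T)\ge1-\alpha$ for every $h$, then*
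$$\sup_{h,r}\limsup_T\mathbb E_h\big|\mathcal J_T\cap[h-r,h+r]\big|\ge2z_*/\sqrt I.$$

*Proof.* Rescale so that $I=1$, and fix $u$ and $r$. Let $\varphi$ and $\Phi$ be the normal density and distribution function. Every subsequence has a further subsequence along which $(\mathbb 1[u\in\mathcal J_T],\Delta_T)$ converges in law under $P_{T,0}$. Along it, Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) gives a function $0\le\beta\le1$ such that
$$P_{T,h}(u\in\mathcal J_T)\to\int\beta(x)\varphi(x-h)\,dx\quad\text{for all }h.$$
This limit is at least $1-\alpha$ at $h=u$.

The ratio $\int_{u-r}^{u+r}\varphi(x-h)\,dh\,/\,\varphi(x-u)$ increases with $|x-u|$. The Neyman–Pearson lemma therefore yields
$$\liminf_T\int_{u-r}^{u+r}P_{T,h}(u\in\mathcal J_T)\,dh\ge c_r:=\int_{-z_*}^{z_*}\{\Phi(x+r)-\Phi(x-r)\}\,dx.$$
Integrating over $u\in[-R,R]$, with Fatou's lemma and Fubini's theorem, gives
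$$\liminf_T\int_{-R-r}^{R+r}\mathbb E_h\big|\mathcal J_T\cap[h-r,h+r]\big|\,dh\ge2Rc_r.$$
The integrand is at most $2r$. By the reverse Fatou lemma, the supremum in the statement is at least $Rc_r/(R+r)$. Let $R\to\infty$ and then $r\to\infty$. ∎

## B Proof of Theorem 1

### Step 1: Reduction to Finitely Many Profiles

Call $G$ *simple* if it is uniform on a list $F^1,\dots,F^J$, with repetitions allowed, such that:

- each $F^j$ has full support on the same finite set $\mathcal Z\subset[1,\kappa]$;
- a symmetric function on $\mathcal Z^N$ with mean zero under every $(F^j)^{\otimes N}$ is identically zero.

Lists with the second property exist. Indeed, for symmetric $u$, the integral $\int u\,dF^{\otimes N}$ is a homogeneous polynomial in $F$ whose coefficients are positive multiples of the values of $u$. If it vanishes on the open simplex, then $u=0$. The space of such $u$ has finite dimension, so finitely many $F$ suffice.

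For general $G$, round all values up to a fine grid in $[1,\kappa]$ containing $\kappa$. This coarsens $Z$ and increases $\sigma^2$, so by (1) it does not increase $I_N$. On a fixed grid,
$$I_N=\sum_{z\in\mathcal Z^N}\frac{\mathbb P(Z=z)^2}{\mathbb E[\sigma^2\mathbb 1[Z=z]]}.$$
This is weakly continuous in $G$, since each term is at most $\mathbb P(Z=z)$. Approximate the rounded law by a long list of full-support profiles, and append a fixed list with the second property. We obtain simple laws $G^{(n)}\to G$ with $\limsup_nI_N(G^{(n)})\le I_N(G)$.

It suffices to prove the theorem for simple $G$, up to an arbitrarily small error. The general case follows by using the sequence for $G^{(n)}$ on $T_n\le T<T_{n+1}$. Here $T_n$ increases fast enough, along sample sizes at which the $n$-th bound holds to within $1/n$.

### Step 2: The Least Favorable Direction

Let $j$ be uniform on $\{1,\dots,J\}$. Given $j$, let $Z_0,Z_1,\dots,Z_N$ be i.i.d. from $F^j$. Put $Z=(Z_1,\dots,Z_N)$ and $\mu(Z)=\mathbb E[Z_0\mid Z]=\mathbb E[\sigma^2\mid Z]$. We claim that there are functions $\psi_j:\mathcal Z\to\mathbb R$ with $\int\psi_j\,dF^j=0$ and
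$$\mathbb E[1+\psi_j(Z_0)\mid Z_0,Z]=Z_0/\mu(Z).\tag{4}$$

Work in the finite-dimensional $L^2$ space of functions $u(Z_0,Z)$ that are symmetric in $Z$. Suppose $u$ is orthogonal to the range of the linear map $(\psi_j)\mapsto\mathbb E[\psi_j(Z_0)\mid Z_0,Z]$. Then, for each $j$, the integral $\int u(z_0,\cdot)\,d(F^j)^{\otimes N}$ is constant in $z_0$. Since $G$ is simple, $u(z_0,\cdot)-u(z_0',\cdot)=0$ for all $z_0,z_0'$.

Thus $u$ depends only on $Z$, so it is orthogonal to $Z_0/\mu(Z)-1$. The latter function therefore lies in the range, which proves (4).

### Step 3: The Instances

Let $d=J\lceil T^{1/8}\rceil$. Give each $k\in\{1,\dots,d\}$ a class $j(k)$, with $d/J$ indices in each class. The covariate $x=(x_0,x_1,\dots,x_d)$ is uniform on $\{1,\dots,T^3\}\times[0,1)^d$.

For a *key* $\omega\in[0,1)^{T^3\times d}$, let $\xi_k(x)\in\mathcal Z$ be the quantile of $F^{j(k)}$ at $x_k+\omega_{x_0,k}$ modulo $1$. For every key, the variables $\xi_k(X)$ are independent with laws $F^{j(k)}$.

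The seed supplies i.i.d. uniform indices $k_t\in\{1,\dots,d\}$, and the policy is $p_t(x)=1/\xi_{k_t}(x)$. There are two actions. The evaluation action has a reward in $\{-1,1\}$ with mean
$$f_h(x)=\frac{h\,\phi(x)}{\sqrt T},\qquad\phi(x)=1+\sum_{k=1}^d\psi_{j(k)}(\xi_k(x)).$$
The other action has reward $0$. Take $\hat f=0$ and $\hat v=1$.

For fixed $h$ and every key, $\theta=h/\sqrt T$ and $\|f_h\|_\infty=O(T^{-3/8})$. Hence $s_t(x)=\xi_{k_t}(x)+o(1)$ uniformly. For any choice of keys, these instances satisfy Assumption 1 for large $T$ and form a sequence of type $G$.

### Step 4: The Likelihood Ratio

Draw the key uniformly. Honesty along every sequence of keys implies asymptotic coverage under this mixture, for each $h$.

At most $(N+1)T$ covariates are used. With probability $1-O(1/T)$, their first coordinates are distinct. Given such covariates, their vectors $\xi=(\xi_1,\dots,\xi_d)$ are i.i.d., with a law that does not depend on the covariates. Up to $O(1/T)$ in total variation, we may therefore take these vectors i.i.d. and the covariates independent of everything else.

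Reveal to the procedure the collection $\Xi$ of all vectors $\xi(X'_i)$. Given $\Xi$, the rounds are independent. Round $t$ shows $(Z_{t0},Z_t,D_t,D_tY_t)$, where
$$Z_{t0}=\xi_{k_t}(X_t),\qquad Z_t=(\xi_{k_t}(X'_i))_{i\in Q_t}.$$
The law of $(\Xi,Z_{t0},Z_t,D_t)$ does not depend on $h$, and $D_t$ is Bernoulli with parameter $1/Z_{t0}$. The likelihood ratio of $h$ to $0$ is therefore
$$\prod_{t=1}^T\Big(1+\frac{hD_tY_t\beta_t}{\sqrt T}\Big),\qquad\beta_t=\mathbb E[\phi(X_t)\mid Z_{t0},Z_t,\Xi].$$
Given also $k_t$, the terms of $\phi(X_t)$ with $k\ne k_t$ have mean zero. Consequently,
$$\beta_t=\mathbb E[1+\psi_{j(k_t)}(Z_{t0})\mid Z_{t0},Z_t,\Xi],$$
which is bounded uniformly in $T$.

Given $\Xi$, the law of $(j(k_t),Z_t)$ is the empirical law of $d$ independent vectors on a fixed finite set. Its expected distance from the law of $(j,Z)$ in Step 2 is $O(d^{-1/2})$, uniformly in $t$. Given $(j(k_t),Z_t,\Xi)$, the variable $Z_{t0}$ has law $F^{j(k_t)}$.

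Thus $\mathbb E[D_t\beta_t^2\mid\Xi]$ is a bounded function of that empirical law. It is continuous at the limit, where every cell has positive probability. By (4), it converges in $L^1$, uniformly in $t$, to
$$\mathbb E\Big[\frac1{Z_0}\cdot\frac{Z_0^2}{\mu(Z)^2}\Big]=\mathbb E\frac1{\mu(Z)}=I_N(G).$$
Conditional independence now gives $\operatorname{avg}_tD_t\beta_t^2\xrightarrow{\rm p}I_N(G)$.

Under $h=0$, the rewards with $D_t=1$ are independent fair signs. Proposition 1 and a Taylor expansion of the logarithm give the expansion in Lemma 2, with $I=I_N(G)$ and $\Delta_T=T^{-1/2}\sum_tD_tY_t\beta_t$.

### Conclusion

Apply Lemma 2 to $\mathcal J_T=\sqrt T\,\mathcal C_T$, which has length $2z_*L_T$. The truncated length in that lemma is bounded, so the total variation error is harmless. For each $\varepsilon>0$, some $h$ has $\limsup_T\mathbb EL_T\ge I_N(G)^{-1/2}-\varepsilon$ under the mixture. For each $T$, choose a key whose expected truncated length is at least the mixture average. Step 1 completes the proof. ∎

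## C Proof of Lemma 1

Let $R_t(u)=2u-u^2r_t$ and $\bar R_b=\operatorname{avg}_{t\in b}R_t(W_t)$.

### Step 1: Regret within a Block

Let $u^t\in\mathcal W^M$ be the table before round $t$, and let $u^*\in\mathcal W^M$. Concavity of $R_t$ and nonexpansiveness of the projection give
$$R_t(u^*_{c(t)})-R_t(W_t)\le2(1-W_tr_t)(u^*_{c(t)}-W_t)\le\frac{\|u^t-u^*\|^2-\|u^{t+1}-u^*\|^2}\gamma+O(\gamma).$$
The average over a block is at most $O(M/(\gamma\ell)+\gamma)=o(1)$, simultaneously for all $u^*$.

### Step 2: Comparison with $\hat I_b$

Since $\sigma_t^{-2}\in\mathcal W$, projecting the values of $W$ onto $\mathcal W$ cannot decrease $2W-W^2\sigma_t^2$. So we may restrict $\hat I_b$ to $\mathcal W$-valued functions. For such a $W$, let $u^*$ hold its values at the cube centers. Then
$$|u^*_{c(t)}-W(S_t)|\le H\|\hat S_t-S_t\|+o(1).$$

Let $r_t^*$ be $r_t$ computed with $f$ and $\theta$. The evaluation covariates are independent of the historical data, so regularity gives
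$$\operatorname{avg}_t\mathbb E\big[\|\hat S_t-S_t\|+|r_t-r_t^*|\big]\to0.$$

Moreover, $\mathbb E[r_t^*\mid\mathcal F_{t-1}]=\sigma_t^2$. For fixed $W$, the block average of $W(S_t)^2(r_t^*-\sigma_t^2)$ therefore has $L^2$ norm $O(\ell^{-1/2})$. The class of functions $W$ is totally bounded in the supremum norm. Using a finite net, the supremum of the absolute block average has expectation $o(1)$, uniformly in $b$.

Together with Step 1, this shows that $\bar R_b\ge\hat I_b-e_b$, where $e_b\ge0$ and $\operatorname{avg}_b\mathbb Ee_b\to0$.

### Step 3: Effect of Restandardization

Work on the event $\min_tg_t\ge\epsilon$. Let $g_{(b)}$ be the first value of $g_t$ in block $b$, so that $g_t=g_{(b)}+O(\eta\ell)$ within the block. Use $2W_t=R_t(W_t)+W_t^2r_t$, and apply (2) with $\Psi(g)=\sqrt g$. We obtain
$$\frac1{L_T}=\operatorname{avg}_t\frac{R_t(W_t)+g_t}{2\sqrt{g_t}}+o(1)\ge\operatorname{avg}_b\frac{\hat I_b+g_{(b)}}{2\sqrt{g_{(b)}}}-o_{\rm p}(1).$$
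The inequality of arithmetic and geometric means finishes the proof. ∎

## D Proof of Theorem 4

### Step 1: Lower Bound in (a)

Fix $\Pi$ and $\kappa'\in(1,\kappa)$. Let $G$ be the law of the profile with mass $\delta$ at $\kappa'$ and mass $1-\delta$ at $1$, where $\delta\sim\Pi$. The sequence from Theorem 1 has spread at most $\kappa$, and $L_T^*\to1/\mathbb E\sigma^{-1}$ in $L^2$.

By the Cauchy–Schwarz inequality, $\mathbb E(L_T/L_T^*)^2\ge(\mathbb EL_T)^2/\mathbb E(L_T^*)^2$. The loss is therefore at least $(\mathbb E\sigma^{-1})^2/I_N(G)$. The count $K$ is sufficient for $\delta$, so this is the ratio in (3) at $\kappa'$. Let $\kappa'\uparrow\kappa$ and take the supremum over $\Pi$.

### Step 2: Upper Bound in (a)

In Steps 2–4, rescale $s_t$ and the comparison functions so that $1\le s_t\le\kappa$. Expectations in these steps are conditional on all historical data and the seed. Put $m_b=\operatorname{avg}_{t\in b}\sigma_t^{-1}$. For fixed $N$, the comparison functions below share a Lipschitz constant, which we take as $H$.

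Round each coordinate of $S_t$ independently to $1$ or $\kappa$, preserving its mean. The number $K_t$ of coordinates rounded to $\kappa$ is $\mathrm{Binomial}(N,\delta_t)$, where $\sigma_t^2=1+(\kappa-1)\delta_t$.

Let $\Pi_b$ be the empirical law of $(\delta_t)_{t\in b}$, and set $u(k)=1/\mathbb E_{\Pi_b}[\sigma^2\mid K=k]$, with $u(k)=1$ on null events. Define $W(S_t)=\mathbb E[u(K_t)\mid S_t]$. This is a multilinear function with values in $[0,1]$. By Jensen's inequality and (3),
$$\operatorname{avg}_{t\in b}\mathbb E[2W(S_t)-W(S_t)^2\sigma_t^2]\ge\mathbb E_{\Pi_b}[2u(K)-u(K)^2\sigma^2]\ge m_b^2/\rho_N(\kappa).$$

For a rotating design, the terms in a block are conditionally independent. Their average differs from its mean by $O(\ell^{-1/2})$ in $L^2$. Lemma 1 gives $L_T/L_T^*\le\sqrt{\rho_N(\kappa)}+o_{\rm p}(1)$.

### Step 3: Upper Bound in (b)

For any design, Lemma 1 and convexity of $x^{-2}$ give
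$$(L_T/L_T^*)^2\le\sum_b\frac{m_b}{\sum_{b'}m_{b'}}\cdot\frac{m_b^2}{\hat I_b}+o_{\rm p}(1).$$
It suffices to bound $\mathbb E[m_b^2/\hat I_b]$ for each block.

For a positive function $V$, put $U_t=V(S_t)\sigma_t$ and $\lambda_t=1/(\ell m_b\sigma_t)$, so that $\sum_{t\in b}\lambda_t=1$. Optimizing over multiples of $V$ yields
$$\frac{m_b^2}{\hat I_b}\le\frac{\operatorname{avg}_{t\in b}U_t^2}{(\sum_{t\in b}\lambda_tU_t)^2}.\tag{5}$$

Take $V(S_t)=\bar S_t^{-1/2}$. By convexity, (5) is at most a convex combination of the ratios
$$\frac{U_{t'}^2}{U_t^2}=\operatorname{avg}_{i\in Q_t}\frac{s_t(X'_i)}{\sigma_t^2}\cdot\frac{\sigma_{t'}^2}{\bar S_{t'}}.$$
Fix $i$. Write $N\bar S_{t'}=Z_1+\Sigma$, where $\Sigma$ is a sum of $N-1$ coordinates that do not involve $X'_i$. Since $Z_1\ge1$, the $i$-th term has expectation at most $\sigma_{t'}^2\mathbb E[N/(1+\Sigma)]$. By independence and exchangeability,
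$$\sigma_{t'}^2\,\mathbb E\frac N{\kappa+\Sigma}=\mathbb E\frac{NZ_1}{\kappa+\Sigma}\le\mathbb E\frac{NZ_1}{Z_1+\Sigma}=1.$$
Finally, $(\kappa+\Sigma)/(1+\Sigma)\le1+(\kappa-1)/N$, which proves the bound.

### Step 4: Upper Bound in (c)

Constants in this step depend only on $\kappa$. Put $\chi=(\kappa-1)^2/(4\kappa)$. A law on $[1,\kappa]$ with mean $\mu$ has variance at most $(\mu-1)(\kappa-\mu)\le\chi\mu^2$. Let
$$\tau^2=\operatorname{avg}_{t\in b}(\ell\lambda_t-1)^2,\qquad\text{so that}\qquad\operatorname{avg}_{t\in b}\sigma_t^{-2}=m_b^2(1+\tau^2).$$

*Case $\tau^2>N^{-1/2}$.* Take $W=1/\bar S_t$ and use $2W-W^2\sigma^2=\sigma^{-2}-\sigma^2(W-\sigma^{-2})^2$. This gives $\mathbb E|\hat I_b-m_b^2(1+\tau^2)|=O(1/N)$. Since $\hat I_b\ge1/\kappa$,
$$\mathbb E[m_b^2/\hat I_b]\le(1+\tau^2)^{-1}+O(1/N)\le1$$
for large $N$.

*Case $\tau^2\le N^{-1/2}$.* Let $c_t^2$ and $\hat c_t^2$ be the squared coefficients of variation of $F_t$ and of the empirical law of $S_t$. Both are at most $\chi$, and $\mathbb E|\hat c_t^2-c_t^2|=O(N^{-1/2})$. For $N\ge\chi$, use (5) with
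$$V(S_t)=\bar S_t^{-1/2}\Big(1-\frac{\hat c_t^2}{2N}\Big).$$
Writing $\Delta_t=\bar S_t/\sigma_t^2-1$ and $e_t=U_t-1$, we have
$$e_t=-\tfrac12\Delta_t+\tfrac38\Delta_t^2-\hat c_t^2/(2N)+O(|\Delta_t|^3+|\Delta_t|/N).$$
Thus, up to errors $O(N^{-3/2})$, we have $\mathbb Ee_t=-c_t^2/(8N)$ and $\mathbb Ee_t^2=c_t^2/(4N)$. Also $\mathbb E|e_t|^3=O(N^{-3/2})$.

Let $A=\operatorname{avg}_{t\in b}e_t$ and $B=\sum_{t\in b}\lambda_te_t$. The quantity $1+B$ is bounded away from zero, so the right side of (5) has expectation
$$1+\mathbb E\big[2A+\operatorname{avg}_{t\in b}e_t^2\big]-2\mathbb EB+\mathbb E[3B^2-4AB]+O(N^{-3/2}).$$
The first expectation is $O(N^{-3/2})$, and $-2\mathbb EB\le\chi/(4N)+O(N^{-3/2})$. Also $3B^2-4AB\le4(A-B)^2$, and the Cauchy–Schwarz inequality gives $\mathbb E(A-B)^2=O(\tau^2/N)$. The total is at most $1+\chi/(4N)+O(N^{-3/2})$.

### Step 5: Lower Bound in (c)

Put $\bar\delta=1/(\kappa+1)$ and $\bar\mu=2\kappa/(\kappa+1)$. Take $\Pi=\mathrm{Beta}(N\bar\delta,N(1-\bar\delta))$. Then $\sigma^2/\bar\mu$ has mean $1$, variance $\chi/(N+1)$ and third absolute central moment $O(N^{-3/2})$.

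Since $\mathbb E[\delta\mid K]=(\bar\delta+K/N)/2$, the posterior mean of $\sigma^2/\bar\mu$ has half this variance. By Jensen's inequality, its third absolute central moment is also $O(N^{-3/2})$. Taylor expansion gives
$$\bar\mu(\mathbb E\sigma^{-1})^2=1+\frac{3\chi}{4N}+O(N^{-3/2}),\qquad\bar\mu\,\mathbb E\frac1{\mathbb E[\sigma^2\mid K]}=1+\frac\chi{2N}+O(N^{-3/2}).$$
Their ratio is $1+\chi/(4N)+O(N^{-3/2})$. With (a) and Step 4, this proves (c).

### Step 6: Lower Bound in (b)

Let $\Lambda=(\kappa-1)^2/(\kappa N)$. We use two priors.

*First prior.* Let $\Pi$ be uniform on $\delta_\pm=\bar\delta(1\pm\beta)$, where $\beta^2=\min\{1,\kappa/(16N)\}$. Then $\sigma^2=\bar\mu(1\pm y)$ with $y=\beta(\kappa-1)/(2\kappa)\le1/2$. The binomial series gives $\bar\mu(\mathbb E\sigma^{-1})^2\ge1+3y^2/4$.

Let $P_\pm$ be the two laws of $K$, and let $\zeta$ be the posterior mean of the sign. Then $\mathbb E\zeta=0$. Subadditivity of the squared Hellinger distance gives
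$$\mathbb E\zeta^2=\frac12\sum_k\frac{(P_+(k)-P_-(k))^2}{P_+(k)+P_-(k)}\le\sum_k\Big(\sqrt{P_+(k)}-\sqrt{P_-(k)}\Big)^2\le\frac{N(\delta_+-\delta_-)^2}{2\bar\delta(1-\bar\delta)}=\frac{2N\beta^2}\kappa\le\frac18.$$
Hence
$$\bar\mu\,\mathbb E\frac1{\mathbb E[\sigma^2\mid K]}=\mathbb E\frac1{1+y\zeta}\le1+2y^2\mathbb E\zeta^2\le1+\frac{y^2}4,$$
and so $\rho_N\ge1+8y^2/17$. If $\kappa\le16N$, this lower bound equals $1+\Lambda/136$. If $\kappa>16N$, then $y\ge15/32$ and $\rho_N\ge1.1$, which suffices when $\Lambda\le30$.

*Second prior.* For $\Lambda>30$, let $\Pi$ be uniform on $\{0,1/(N+1)\}$. Since $(1-1/(N+1))^N\ge1/e$, the posterior probability of the second point always exceeds $1/4$. Therefore
$$\mathbb E[\sigma^2\mid K]\ge1+\frac{\kappa-1}{4(N+1)}\ge1+\frac\Lambda8.$$
As $\mathbb E\sigma^{-1}\ge1/2$, we obtain $\rho_N\ge1/4+\Lambda/32\ge1+\Lambda/300$.

### Step 7: Proof of (d)

For $N=0$, the ratio in (3) is $\mathbb E\sigma^2\,(\mathbb E\sigma^{-1})^2$. By convexity of $x^{-1/2}$, it suffices to consider $\sigma^2\in\{1,\kappa\}$. With $y=\sqrt\kappa\,\mathbb E\sigma^{-1}\in[1,\sqrt\kappa]$, the ratio is
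$$\frac{y^2}\kappa\big\{\kappa+\sqrt\kappa+1-(\sqrt\kappa+1)y\big\}.$$
Its maximizer is $y=2(\kappa+\sqrt\kappa+1)/\{3(\sqrt\kappa+1)\}$, which lies in $[1,\sqrt\kappa]$. Substituting this value and applying (a) proves (d). ∎
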